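# The Nearest Euclidean Distance Matrix Can Fold a Planar Sensor Network: A Threshold at Radio Range $n^{-2/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sensor networks are often localized by seeking the Euclidean Distance Matrix (EDM) of low embedding dimension that is nearest to the measured squared distances. We ask whether the exact global solution of this problem recovers the sensors. We consider $n$ sensors without anchors, drawn from a smooth positive density on a planar Lipschitz domain. Squared distances are observed within a radio range $R\to0$, with $nR^2\ge(\log n)^2$, under independent centered subexponential noise of any fixed relative level. We prove that every global solution is consistent if $n^2R^5\to\infty$. No finite constant can replace infinity here: for each compact interval in $(0,\infty)$ there is a domain with two holes, and a density on it, for which every global solution has error bounded away from zero when $n^2R^5$ lies in that interval. This happens although each sensor has of order $n^{1/5}$ neighbors. If $n^2R^5\to0$ and the reciprocal of the density is not harmonic, then on every domain every global solution has creases of macroscopic length. In that regime, a configuration of arbitrarily small diameter fits the data better than all locally correct ones. All statements hold with probability tending to one.

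**AMS subject classifications.** 90C26, 62F12, 60D05, 74B20

**Keywords:** Euclidean distance matrix, sensor network localization, s-stress, consistency, geometric rigidity.

## 1 Introduction

Qi and Yuan [14] developed a majorized penalty method for the problem

$$\min\ \|H\circ(Y-D)\|^2/2,\quad\text{s.t. } Y\in\mathcal E^n(r), \tag{1}$$

where $D$ holds measured squared distances, $H$ is a weight matrix, and $\mathcal E^n(r)$ is the set of EDMs of embedding dimension at most $r$. Their theory concerns global optimality, whereas their experiments are judged by the distance to the true positions. They also observe that the computed sensors crowd toward the center, and they leave the correction of this effect to future work.

This raises a question that comes before the choice of an algorithm: is the global solution of (1) the right answer? We show that noise makes the fit contract, and that an uneven contraction can make it optimal to fold the network. We determine the scale of the radio range at which this begins.

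**(a) The problem.** Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary, and let $\rho$ be smooth and positive on $\overline\Omega$. The sensors $p_1,\dots,p_n$ are independent, with density proportional to $\rho$. The observed pairs, or edges, follow the unit ball model

$$\mathcal B:=\{ij:\ i<j,\ |p_i-p_j|\le R\}.$$

The data are

$$D_{ij}=|p_i-p_j|^2+R^2\xi_{ij},\qquad \xi_{ij}=g(|p_i-p_j|/R)\,\epsilon_{ij},\qquad ij\in\mathcal B. \tag{2}$$

Here $g\not\equiv0$ is continuous on $[0,1]$. The $\epsilon_{ij}$ are i.i.d. and independent of the sensors, with mean $0$, variance $1$, and $\mathbb E e^{t|\epsilon_{ij}|}<\infty$ for some $t>0$. The domain, the density and the noise law are fixed, and throughout the paper

$$R=R_n\to0,\qquad nR^2\ge(\log n)^2. \tag{3}$$

With $r=2$ and $H$ the adjacency matrix of $\mathcal B$, problem (1) is the minimization of the s-stress [16]

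$$f(X):=R^{-4}\sum_{ij\in\mathcal B}\big(|x_i-x_j|^2-D_{ij}\big)^2,\qquad X=(x_1,\dots,x_n)\in(\mathbb R^2)^n. \tag{4}$$

The multiplicative rule of [14, Eq. (65)] is the case where $g(t)$ is proportional to $t^2$, after $D$ is divided by $1+\mathtt{nf}^2$. That division only dilates the solutions. For constant $g$ and Gaussian noise, (4) is maximum likelihood estimation with $\mathcal B$ treated as given.

We write $\operatorname{RMSD}(X)$ for the minimum of $(n^{-1}\sum_i|x_i-Tp_i|^2)^{1/2}$ over rigid motions $T$, reflections included. Sensor $i$ is *creased* in $X$ if the same quantity, computed only for the sensors within distance $R$ of $p_i$, exceeds $\gamma R$. The small constant $\gamma>0$ depends only on $\Omega$ and is fixed in Sect. 3. A fold along a segment of unit length creases of order $nR$ sensors.

**(b) Earlier work.** Anderson et al. [1] and Arias-Castro and Vishwanath [2] proved that minimizers of (4) are stable under noise that is sufficiently small in terms of the framework. Their bounds do not reach a fixed relative noise level in a growing network. Javanmard and Montanari [9] analyzed a semidefinite relaxation on random geometric graphs under bounded adversarial noise, and proposed independent noise as a further direction. Karbasi and Oh [10] analyzed shortest-path methods.

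Crowding in semidefinite relaxations was reported by Biswas et al. [3]. Flips caused by poor local geometry were studied by Moore et al. [12]. In our setting every neighborhood is large and well conditioned, and the folds have a different cause.

For exact distances, recent papers describe when the s-stress has spurious local minimizers and when extra dimensions remove them [15, 6, 20]. There the true configuration is itself a global minimizer. We know of no earlier threshold for the consistency of the global minimizer under (2).

**(c) Main contributions.** We prove three results. Each holds with high probability (w.h.p.), meaning with probability tending to one.

1. Every global minimizer has RMSD $O(R+1/(n^2R^5))$. If $n^2R^5\to\infty$, it is consistent and has $o(nR)$ creased sensors (Thm. 3.4).
2. If $n^2R^5\to0$ and $1/\rho$ is not harmonic, every global minimizer has at least $\beta nR$ creased sensors, for some constant $\beta>0$. A configuration of any prescribed small diameter has a lower objective value than every crease-free configuration (Thm. 5.2).
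3. For any $0<\kappa_1\le\kappa_2<\infty$ there are $\Omega$ and $\rho$ such that every global minimizer has RMSD bounded away from zero when $\kappa_1\le n^2R^5\le\kappa_2$ (Thm. 5.3).

The critical range $n^{-2/5}$ is far above the connectivity scale $(\log n/n)^{1/2}$. The best crease-free fit is consistent throughout (3) (Thm. 3.4), so the failure in the third result comes from optimizing globally.

**(d) Our approach.** Let $N$ be the order of the number of neighbors of a sensor. A fitted position has a random error of variance about $R^2/(N\rho)$, and this error adds to the fitted squared distances. The fit compensates by contracting at a relative rate proportional to $1/(N\rho)$. This is an incidental-parameter bias in the sense of Neyman and Scott [13].

Unless $1/\rho$ is harmonic, no smooth planar deformation realizes that contraction, a situation familiar from prestrained elasticity [11]. The mismatch contributes about $R^{-2}$ to $f$. Slightly curved folds relieve it at a cost of about $N^2/R$. The two quantities balance when $N^2R\asymp n^2R^5\asymp1$.

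We make this comparison rigorous with the rigidity estimate of Friesecke, James and Müller [7] and with Airy stress functions. That distance-based spring energies allow reversals of orientation is well known in elasticity, see [8]. Our Lemma 4.1 on short creases is related in spirit to the estimates in [4, 5].

**(e) Organization of the paper.** Sect. 2 collects three known inequalities and the probabilistic estimates. Everything after it is deterministic. Sect. 3 proves consistency, Sect. 4 computes the residual stress, and Sect. 5 proves the two folding theorems. Sect. 6 concludes.

## 2 Preliminaries

We scale $\rho$ so that its minimum on $\overline\Omega$ is $1$, extend it smoothly to the plane, and put

$$N:=nR^2\Big/\int_\Omega\rho .$$

The letter $C$ and the symbol $\lesssim$ refer to constants that depend only on $\Omega$ and the noise law, and *not on $\rho$*. This will matter in Sect. 5.3. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $\rho$ and on fixed test functions, but they are uniform in the configuration. Inequalities are asserted for large $n$. For matrices, $|\cdot|$ is the Frobenius norm and $A:B=\operatorname{tr}(A^TB)$. The space of symmetric $2\times2$ matrices is $\mathcal S^2$.

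**Lemma 2.1** *The following hold.*

(i) [19, Lemma 5.4] *If $X,Z\in\mathbb R^{m\times2}$ and $Z^TZ\succeq\lambda I\succ0$, then $\min_{Q\in O(2)}|X-ZQ|^2\le 2\lambda^{-1}|XX^T-ZZ^T|^2$.*

(ii) [7, Thm. 3.1] *Let $U$ be a bounded connected Lipschitz domain. For $y\in H^1(U;\mathbb R^2)$ there is $Q\in SO(2)$ with $\|\nabla y-Q\|_{L^2}\le C_U\|\operatorname{dist}(\nabla y,SO(2))\|_{L^2}$. The constant is unchanged when $U$ is dilated.*

(iii) [17, Chp. II] *Let $U$ be a square. For a Lipschitz map $v:U\to\mathbb R^2$ there is an affine map $v_0$ with skew-symmetric gradient such that $\|v-v_0\|_{L^2}\le C\|\nabla v+\nabla v^T\|_{L^1}$.*

**(a) Cells.** Let $h:=R/10$. Let $\Gamma$ be the set of $c\in h\mathbb Z^2$ for which $c+(-h,h)^2$ meets $\Omega$, so that $|\Gamma|\lesssim R^{-2}$. Let $c(i)$ be the lattice point nearest to $p_i$, and define

$$I_c:=\{i:c(i)=c\},\quad P_c:=\{i:|p_i-c|\le R/2\},\quad \mathcal B_c:=\{ij\in\mathcal B: i\in I_c\},\quad N_c:=N\rho(c).$$

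The sets $\mathcal B_c$ partition $\mathcal B$, and each *patch* $P_c$ is a clique.

Let $k_n\to\infty$ sufficiently slowly. By Chernoff's bound and (3), w.h.p. every square $U$ of the grid of mesh $R/k_n$ contains $NR^{-2}\int_{U\cap\Omega}\rho+o(N/k_n^2)$ sensors. We condition on positions with this property. It has two consequences.

* **(P1)** Consider functions that are bounded and equicontinuous on the scale $R$. Their sums over the neighbors of a sensor equal the corresponding integrals up to $o(N)$. Their sums over the pairs formed by a sensor of $I_c$ and a neighbor do so up to $o(N^2)$.
* **(P2)** Each neighborhood of a sensor, each patch, and each intersection $P_c\cap P_{c'}$ with $|c-c'|_\infty\le h$ has between $N_c/C$ and $CN_c$ members, where $c$ is a nearby lattice point. Its empirical covariance is at least $R^2I/C$.

For (P2), note that each of these regions meets $\Omega$ in a set containing a disc of radius $R/C$. Since $\Omega$ is Lipschitz and connected, two points of $\Gamma$ at distance at most $3R$ are also joined by a chain of at most $C$ adjacent points of $\Gamma$. The graph $\mathcal B$ is connected, so $f$ attains its minimum on every nonempty closed translation-invariant set of configurations.

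**(b) A reference configuration.** We compare all configurations with one in which each sensor has absorbed its own share of the noise. Let $a_{ij}:=(p_i-p_j)/R$. With sums taken over the neighbors of $i$, define

$$u_i:=\Big(2\sum_j a_{ij}a_{ij}^T\Big)^{-1}\sum_j\xi_{ij}a_{ij},\qquad z_i:=p_i+Ru_i,\qquad Z:=(z_1,\dots,z_n).$$

Thus

$$\sum_j(\xi_{ij}-2a_{ij}\cdot u_i)\,a_{ij}=0. \tag{5}$$

Put $u_{ij}:=u_i-u_j$ and $b_{ij}:=a_{ij}+u_{ij}$, and let

$$\omega_{ij}:=D_{ij}/R^2-|b_{ij}|^2=\xi_{ij}-2a_{ij}\cdot u_{ij}-|u_{ij}|^2,\qquad q_{ij}:=|x_i-x_j|^2/R^2-|b_{ij}|^2 .$$

With the Euclidean structure on $\mathbb R^{\mathcal B}$, we have

$$f(X)=\|q-\omega\|^2,\qquad f(X)-f(Z)=\|q\|^2-2\langle\omega,q\rangle. \tag{6}$$

When $c$ is understood, we write $\hat z_i:=(z_i-c)/R$. For each monomial $m$ of degree at most two in four variables, define

$$F_i:=\sum_j\omega_{ij}b_{ij},\qquad K_{c,c',m}:=\sum_{ij\in\mathcal B_c,\ j\in I_{c'}}\omega_{ij}\,m(\hat z_i,\hat z_j).$$

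Finally, let $\nu:=4\pi^{-2}\int_{|a|\le1}g(|a|)^2|a|^2\,da>0$.

**Lemma 2.2** *Fix $S\in C_c^\infty(\Omega;\mathcal S^2)$. W.h.p. the following hold.*

(i) *$\max_i|u_i|=o(1)$, and $\sum_{\mathcal B_c}\omega_{ij}^2\lesssim N_c^2$ for every $c$.*

(ii) *$\big|\sum_{\mathcal B_c}\omega_{ij}(\alpha_i-\alpha_j)(\beta_i-\beta_j)\big|\le o(N)\|\alpha\|\|\beta\|$ for every $c$ and all vectors $\alpha,\beta$ indexed by the endpoints of $\mathcal B_c$.*

(iii) *$\sum_c\big(N_c^{-1}\sum_{i\in I_c}|F_i|^2+N_c^{-2}\sum_{c',m}K_{c,c',m}^2\big)\lesssim R^{-2}$.*

(iv) *$R^2N^{-1}\sum_c\sum_{\mathcal B_c}\omega_{ij}\,b_{ij}^TS(c)b_{ij}=-\frac{\pi\nu}{4}\int_\Omega\rho\operatorname{tr}S+o(1)$.*

**Proof.** By (P2), $u_i$ is a linear form in at most $CN_c$ noise variables, with coefficients at most $C/N_c$.

(i) Bernstein's inequality and a union bound give $\max|u_i|=O(\sqrt{\log n/N})$. W.h.p. all $|\xi_{ij}|\le C\log n$. By Bernstein's inequality for the truncated squares, $\sum_{\mathcal B_c}\xi_{ij}^2\le CN_c^2$ fails with probability at most $\exp(-N^2/(C\log^2n))$. This suffices by (3), because $\omega_{ij}-\xi_{ij}=o(1)$ uniformly.

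(ii) The matrix Bernstein inequality [18, Thm. 6.2] shows that w.h.p. the Laplacian of $\mathcal B_c$ with weights $\xi$ has spectral norm $O(\sqrt{N\log n})$ for all $c$. The Laplacian with weights $\omega-\xi$ has norm $o(N)$, since the degrees are $O(N)$.

(iii) Say that a random variable has *size* $A$ if its $L^k$ norm is at most $C_kA$ for every $k$. A linear form in the noise has size equal to the Euclidean norm of its coefficients, and sizes multiply by Hölder's inequality. Thus $u_i$ has size $N_c^{-1/2}$. By (5),

$$F_i=2\sum_j(a_{ij}\cdot u_j)a_{ij}+u_i\sum_j\xi_{ij}-\sum_j\xi_{ij}u_j-\sum_j\big(2(a_{ij}\cdot u_{ij})u_{ij}+|u_{ij}|^2b_{ij}\big).$$

The first term is a linear form in $CN_c^2$ variables with coefficients at most $C/N_c$, so it has size $1$. The second and fourth terms have size $1$ by the product rule.

In the third term write $u_j=u_j'+u_j''$, where $u_j''$ is the contribution of $\xi_{ij}$. Each $\xi_{ij}u_j''$ has size $1/N_c$. The $u_j'$ involve no edge at $i$. Conditioning on them shows that $\sum_j\xi_{ij}u_j'$ has size $1$. Hence $F_i$ has size $1$.

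Next expand $K_{c,c',m}$ in powers of $u$. There are four kinds of terms.

* Terms free of $u$ form a linear form in $CN_c^2$ variables with bounded coefficients.
* Terms linear in $u$ without the factor $\xi_{ij}$ form another such linear form.
* Terms linear in $u$ with the factor $\xi_{ij}$ group into $CN_c$ products of some $u_i$ with a variable of size $N_c^{1/2}$.
* There are $CN_c^2$ other terms, each of size $1/N_c$.

So $K_{c,c',m}$ has size $N_c$. Each summand in (iii) therefore has size $1$, and it depends only on the noise within distance $CR$ of $c$. The sum has mean and variance $\lesssim R^{-2}$, and Chebyshev's inequality applies.

(iv) The inner sum is a combination of the $K_{c,c',m}$ with bounded coefficients. The left-hand side therefore has variance $O(R^2)$, and it remains to compute its mean.

Only $\xi_{ij}$ is common to $u_i$ and $u_j$, so $\mathbb E\,u_iu_j^T=O(N^{-2})$. Also $\mathbb E\,\xi_{ij}u_{ij}u_{ij}^T=O(N^{-2})$. Up to $O(N^{-3/2})$, the mean contribution of an edge is thus

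$$2\,\mathbb E\big[(\xi_{ij}-2a_{ij}\cdot u_{ij})\,a_{ij}^TS(c)(u_i-u_j)\big]-\mathbb E|u_{ij}|^2\;a_{ij}^TS(c)a_{ij}. \tag{7}$$

In the first term replace $S(c)u_i$ by $S(p_i)u_i$, and $S(c)u_j$ by $S(p_j)u_j$. The error is $O(R/N)$ per edge. By (5), the sum of these terms over all edges becomes

$$4\sum_i\sum_j\mathbb E\big[(a_{ij}\cdot u_j)\,a_{ij}^TS(p_i)u_i\big]=O(R^{-2}).$$

Near the support of $S$, (P1) and $\int_{|a|\le1}aa^Tda=\frac\pi4I$ give $\mathbb E|u_{ij}|^2=(2\nu+o(1))/(N\rho(p_i))$. In the variables $(p_i,a_{ij})$ the edges have density $\frac12N^2R^{-2}\rho^2$. The second terms in (7) therefore sum to $-NR^{-2}\big(\frac{\pi\nu}4\int\rho\operatorname{tr}S+o(1)\big)$. $\square$

From now on we work on the event where (P1), (P2) and Lemma 2.2 hold. We call it the *good event*.

## 3 Properties of Competitive Configurations

Call $X$ *competitive* if $f(X)\le f(Z)$. Every global minimizer is competitive. In this section we show that a competitive configuration is nearly rigid on most patches, and we deduce consistency.

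Given $X$, let $T_c$ be a rigid motion that best fits $(z_i)_{i\in P_c}$ to $(x_i)_{i\in P_c}$. Let $Q_c\in O(2)$ be its linear part, and let $R\mu_c$ be the root mean square misfit. Define $w_i^c:=(T_c^{-1}x_i-z_i)/R$ and

$$\theta_c^2:=\frac1{N_c}\sum_{|p_i-c|\le2R}|w_i^c|^2+\max_{c'\in\Gamma,\ |c'-c|\le3R}\Big(|Q_c-Q_{c'}|^2+R^{-2}|T_c(c)-T_{c'}(c)|^2\Big).$$

For $ij\in\mathcal B_c$ put $w_{ij}:=w_i^c-w_j^c$. Then

$$(x_i-x_j)/R=Q_c(b_{ij}+w_{ij}),\qquad q_{ij}=2b_{ij}\cdot w_{ij}+|w_{ij}|^2. \tag{8}$$

**Lemma 3.1** *For every $X$,*

$$\theta_c\lesssim\max_{|c'-c|\le CR}\mu_{c'}\qquad\text{and}\qquad\sum_cN_c^2(\theta_c^2+\theta_c^4)\lesssim\|q\|^2 .$$

**Proof.** Let $c$ and $c'$ be adjacent. The affine map $(T_c-T_{c'})/R$ has root mean square $\lesssim\mu_c+\mu_{c'}$ on $\{z_i:i\in P_c\cap P_{c'}\}$. By (P2), its coefficients in the variable $\hat z$ obey the same bound. Adding these bounds along chains, and using $i\in P_{c(i)}$, gives the first claim.

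Let $e:=N_c^{-2}\sum_{i,j\in P_c}q_{ij}^2$. On $P_c$, the centered Gram matrices of $X/R$ and $Z/R$ differ by the double centering of $-q/2$. Lemma 2.1(i) and (P2) give $\mu_c^2\lesssim e$. The mean of $|x_i-x_j|^2/R^2$ over the patch is $\lesssim1+\sqrt e$, so also $\mu_c^2\lesssim1+\sqrt e$. Together these give $\mu_c^2+\mu_c^4\lesssim e$. Summing over $c$ proves the second claim. $\square$

**Proposition 3.2** *Every competitive $X$ satisfies*

$$\|q\|^2+\sum_cN_c^2(\theta_c^2+\theta_c^4)\lesssim R^{-2}. \tag{9}$$

**Proof.** Write $w_i:=w_i^{c(i)}$. For $ij\in\mathcal B_c$ with $j\in I_{c'}$ we have $w_i^c=w_i$ and

$$w_j^c=w_j+A_{cc'}(\hat z_j)+\beta_j,\qquad \beta_j:=(Q_c^TQ_{c'}-I)w_j,$$

where $A_{cc'}$ is affine with coefficients $\lesssim\theta_c$. The vector $\beta$ vanishes on $I_c$, and $\|\beta\|\lesssim N_c^{1/2}\theta_c^2$. Substitute this in (8). The terms in $\beta$ and in $|w_{ij}|^2$ are covered by Lemma 2.2(ii), because $b_{ij}=\hat z_i-\hat z_j$. We obtain

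$$|\langle\omega,q\rangle|\le2\Big|\sum_iF_i\cdot w_i\Big|+C\sum_{c,c',m}|K_{c,c',m}|\,\theta_c+o(N)\sum_cN_c\theta_c^2 .$$

The Cauchy–Schwarz inequality, Lemma 2.2(iii) and Lemma 3.1 bound the right-hand side by $CR^{-1}\|q\|+o(1)\|q\|^2$. By (6), a competitive $X$ has $\|q\|^2\le2\langle\omega,q\rangle$. This proves (9). $\square$

We now attach a continuous map to $X$. Let $\psi_c$ be the bilinear hat functions of the lattice, and define on $\Omega$

$$y:=\sum_{c\in\Gamma}\psi_cT_c,\qquad G:=\nabla y^T\nabla y-I .$$

Since $\sum_c\psi_c=1$ on $\Omega$,

$$|y-T_c|/R+|\nabla y-Q_c|\lesssim\theta_c\qquad\text{within distance $2R$ of $c$}. \tag{10}$$

For competitive $X$, we combine (9), (10) and $|w_i^c|\le N_c^{1/2}\theta_c$ to get

$$\int_\Omega\rho^2|G|^2\lesssim N^{-2},\qquad \sum_cN_c\theta_c\lesssim R^{-2},\qquad \max_i|x_i-y(p_i)|\lesssim R+N^{-1/2}. \tag{11}$$

Fix $\theta_0>0$ so small that $\theta_c\le\theta_0$ implies $|\nabla y-Q_c|<1$ in (10). Call the square $c+[-h,h]^2$ *bad* if $\theta_c>\theta_0$. Outside the bad squares, $\det\nabla y$ has a locally constant nonzero sign. Let $s(A)$ be the total side length of the bad squares that meet $A\subseteq\Omega$. For competitive $X$, (9) gives

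$$s(A)\lesssim\frac1{N^2R\,\inf_A\rho^2}. \tag{12}$$

A patch is contained in the neighborhood of each of its members. So if $P_c$ contains a sensor that is not creased, then $\mu_c\lesssim\gamma$. By Lemma 3.1 we can therefore fix $\gamma$, depending only on $\Omega$, so that every bad square lies within distance $CR$ of a patch whose members are all creased. Hence

$$s(\Omega)=O\big(\#\{\text{creased sensors}\}/(nR)\big). \tag{13}$$

Conversely, a creased sensor $i$ has $\theta_{c(i)}\ge\gamma/C$. By (9), a competitive $X$ has at most $C\sum_cN_c\theta_c^2=O(1/(nR^4))$ creased sensors.

**Proposition 3.3** *Every competitive $X$ satisfies $\operatorname{RMSD}(X)=O(R+N^{-1}+s(\Omega))$.*

**Proof.** Put $s:=s(\Omega)$, and let $U$ be the union of the bad squares. Then $|U|\le s^2$, and the set $\{\det\nabla y<0\}\cup U$ has perimeter at most $4s$ in $\Omega$. By the relative isoperimetric inequality, after reflecting $X$ if necessary, $|\{\det\nabla y\le0\}|\lesssim s^2$. We also have

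$$\operatorname{dist}(\nabla y,SO(2))^2\lesssim|G|^2+\mathbf 1_{\{\det\nabla y\le0\}}. \tag{14}$$

Lemma 2.1(ii), (11) and Poincaré's inequality give a rigid motion $T$ with $\|y-T\|_{L^2}\lesssim N^{-1}+s$.

The map $T_c-T$ is affine. Its values at the sensors of $I_c$ are therefore controlled by its root mean square on $\Omega\cap\{|x-c|\le R\}$. By (9) and (10), the root mean square of $(T_{c(i)}-T)p_i$ is $O(N^{-1}+s)$. The root mean square of $x_i-T_{c(i)}p_i=RQ_{c(i)}(u_i+w_i)$ is $O(R)$. $\square$

**Theorem 3.4** *Under the model of Sect. 1(a), the following hold w.h.p.*

(i) *Every global minimizer of $f$ has $O(1/(nR^4))$ creased sensors and satisfies*
$$\operatorname{RMSD}(X)=O\Big(R+\frac1{n^2R^5}\Big).$$
*In particular, if $n^2R^5\to\infty$, it has RMSD $o(1)$ and $o(nR)$ creased sensors.*

(ii) *Every minimizer of $f$ among the configurations without creased sensors has RMSD $O(R+1/(nR^2))=o(1)$.*

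**Proof.** The count in (i) was obtained above. The RMSD bound follows from Prop. 3.3, (12) and $2/N\le R+1/(N^2R)$. For (ii), $Z$ has no creased sensor by Lemma 2.2(i). The minimizer is therefore competitive, and $s(\Omega)=0$ by (13). $\square$

Creases are defined through the true positions, so (ii) is a benchmark rather than an algorithm.

We call a sequence of competitive configurations *aligned* if

$$\max_i|x_i-p_i|\to0,\qquad\max_c|T_c(c)-c|\to0,\qquad h^2\sum_c|Q_c-I|^2\to0,\qquad\|\nabla y-I\|_{L^2}\to0 .$$

**Lemma 3.5** *A sequence of competitive configurations with $\operatorname{RMSD}\to0$ is aligned after suitable rigid motions.*

**Proof.** Apply the rigid motions that realize the RMSD. By (11), $\nabla y$ is bounded in $L^4$, so the maps $y$ are equicontinuous. The root mean square of $y(p_i)-p_i$ tends to zero, and every fixed open subset of $\Omega$ contains a positive fraction of the sensors. Hence $y$ converges uniformly to the identity, and $\nabla y\to I$ weakly. Since $|\nabla y|^2=2+\operatorname{tr}G$, the convergence is strong in $L^2$. The other claims follow from (9)–(11). $\square$

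## 4 The Residual Stress

We now measure the residual $q-\omega$ on the scale of the whole domain. Let $\tau\in C_c^\infty(\Omega;\mathcal S^2)$ be divergence free. Integration by parts gives, for every $Q\in O(2)$,

$$\int_\Omega\tau:G=\int_\Omega\tau:(\nabla y-Q)^T(\nabla y-Q). \tag{15}$$

Our first lemma shows that short creases make the right-hand side much smaller than $\|G\|_{L^2}$. The area bound $s^2$ used in Prop. 3.3 would be too weak for this.

**Lemma 4.1** *Let $A\subseteq\Omega$ be open and connected, and let $A_0\subset A$ be compact. There are $s_0,C_0>0$, depending only on $A$ and $A_0$, with the following property. If $s:=s(A)\le s_0$, then some rigid motion $T$, with linear part $Q$, satisfies*

$$\int_{A_0}|y-T|^2+|\nabla y-Q|^2\le C_0\big(\sqrt s\,\|G\|_{L^2(A)}+\|G\|_{L^2(A)}^2\big).$$

**Proof.** By Poincaré's inequality and a chain of overlapping squares, it suffices to bound the gradient term for $A=(-1,1)^2$ and $A_0=[-\frac12,\frac12]^2$.

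*Step 1: a square whose boundary avoids the creases.* To each bad square associate an interval, of length equal to its side, that contains the values of $|x|_\infty$ on it. The sum of the indicators of these intervals has integral $s$. By the weak maximal inequality, its uncentered maximal function is at most $Cs$ at some $t\in(\frac12,1)$.

For small $s$, an interval that meets $[t-\ell,t]$ must then have length at most $\ell$. Consequently, for every $\ell>0$, the bad squares that meet $\{t-\ell\le|x|_\infty\le t\}$ have total side $\lesssim s\ell$.

Take a Whitney decomposition of $V:=(-t,t)^2$ into squares $W$ whose side $\ell_W$ is comparable to their distance from $\partial V$. We choose it so that the doubled squares $2W$ lie in $V$ and have bounded overlap. The bad squares that meet $2W$ project onto sets $E_1,E_2$ of length $\lesssim s\ell_W$ on the two axes.

A horizontal or vertical segment across $2W$ that avoids the bad squares carries a single sign of $\det\nabla y$. These segments cross one another, so the sign is constant on $2W\setminus(E_1\times E_2)$. For small $s$, touching Whitney squares receive the same sign. After a reflection we may assume that it is always positive. The set $E:=\{x\in V:\det\nabla y\le0\}$ then satisfies $E\cap2W\subseteq E_1\times E_2$.

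*Step 2: the area of $E\cap W$.* Rescale so that $\ell_W=1$, and take norms on $2W$. By Lemma 2.1(ii) and (14), there is $Q\in SO(2)$ such that $v(x):=Q^Ty(x)-x$ satisfies

$$\|\nabla v\|_{L^2}^2\lesssim\|G\|_{L^2}^2+|E\cap2W| .$$

Since $\nabla v+\nabla v^T=G-\nabla v^T\nabla v$, Lemma 2.1(iii) gives

$$\|v-v_0\|_{L^2}\lesssim\|G\|_{L^2}+\|G\|_{L^2}^2+|E\cap2W| .$$

The gradient of $v_0$ is skew-symmetric, so $|\partial_1v|^2=G_{11}-2\partial_1(v-v_0)_1$. Multiply this by $\mathbf 1_{E_2}(x_2)$ and by a cutoff in $x_1$ that equals one on $W$ and vanishes at the sides of $2W$. Integration by parts and the Cauchy–Schwarz inequality give

$$\int_{W\cap(E_1\times E_2)}|\partial_1v|^2\lesssim\sqrt s\,\big(\|G\|_{L^2}+\|v-v_0\|_{L^2}\big).$$

The same bound holds for $\partial_2v$. On $E$ we have $\det(I+\nabla v)\le0$, and hence $|\nabla v|\ge1$. Undoing the scaling, we obtain

$$|E\cap W|\lesssim\sqrt s\,\big(\ell_W\|G\|_{L^2(2W)}+\|G\|_{L^2(2W)}^2+|E\cap2W|\big).$$

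*Step 3: summation.* Sum over $W$ and use $\sum\ell_W^2\le4$. For small $s$ the last term is absorbed by the left-hand side, so

$$|E|\lesssim\sqrt s\,\big(\|G\|_{L^2(A)}+\|G\|_{L^2(A)}^2\big).$$

Lemma 2.1(ii) on $V$, with (14), finishes the proof. $\square$

For the test field $S$ of Lemma 2.2, define

$$\tau:=\rho^2\big(2S+(\operatorname{tr}S)I\big),\qquad\text{equivalently}\qquad S=\frac{\tau-\frac14(\operatorname{tr}\tau)I}{2\rho^2}. \tag{16}$$

**Lemma 4.2** *Every competitive $X$ satisfies*

$$\frac{R^2}N\sum_c\sum_{\mathcal B_c}q_{ij}\,a_{ij}^TS(c)a_{ij}=\frac{\pi N}{48}\int_\Omega\tau:G+o(1).$$

**Proof.** By (9) and (11), we may neglect any error in the double sum of the form $o(N^2)\sum_c\theta_c+O(N^2)\sum_c\theta_c^2$. Only lattice points near the support of $S$ contribute, so the boundary of $\Omega$ plays no role. With $a:=(p-p')/R$, define the symmetric functions

$$\Lambda(p,p'):=a^TS\big(\tfrac{p+p'}2\big)a\;\mathbf 1_{\{|a|\le1\}},\qquad k(p,p'):=\frac{|y(p)-y(p')|^2}{R^2}-|a|^2 .$$

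Replacing $a_{ij}^TS(c)a_{ij}$ by $\Lambda(p_i,p_j)$ changes each weight by $O(R)$, which is negligible.

Near $c$ put $v(p):=(T_c^{-1}y(p)-p)/R$. By (10), $|v|+R|\nabla v|\lesssim\theta_c$. We have

$$k(p,p')=2a\cdot(v(p)-v(p'))+|v(p)-v(p')|^2,$$

so $|k|+R|\nabla k|\lesssim\theta_c+\theta_c^2$.

Let $\tilde w_i:=Q_{c(i)}^T(x_i-y(z_i))/R$. Then $w_i^c=v(z_i)+Q_c^TQ_{c(i)}\tilde w_i$. In particular, $\sum|\tilde w_i|^2\lesssim N_c\theta_c^2$ over the endpoints of $\mathcal B_c$. By (8),

$$q_{ij}=k(z_i,z_j)+2b_{ij}\cdot(\tilde w_i-\tilde w_j)+O(\theta_c^2+|\tilde w_i|^2+|\tilde w_j|^2).$$

The last term is negligible. So is the replacement of $z$ by $p$ and of $b$ by $a$, since $\max|u_i|=o(1)$. The middle term then contributes $2\sum_i\tilde w_i\cdot\sum_j\Lambda(p_i,p_j)a_{ij}$. Its inner sum is $o(N)$ by (P1), because $(a^TSa)a$ is odd in $a$. This term is negligible too.

By (P1) and the bound on $k$, the remaining sum may be replaced by

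$$\frac{N^2}{2R^4}\iint\Lambda(p,p')\,k(p,p')\,\rho(p)\rho(p')\,dp\,dp' .$$

Now $k(p,p')$ is the mean of $a^TGa$ along the segment from $p'$ to $p$, minus the variance of $\nabla y\,a$ along that segment. The variance is $O(\theta_c^2)$. Change variables to $a$ and the running point of the segment, and evaluate $S$ and $\rho$ at that point. Up to a negligible error, the integral becomes

$$\frac{N^2}{2R^2}\int_\Omega\rho^2\int_{|a|\le1}(a^TGa)(a^TSa)\,da\,dx .$$

The inner integral equals $\frac\pi{24}(2G:S+\operatorname{tr}G\operatorname{tr}S)$, and (16) gives the result. $\square$

The quantity that drives folding is

$$J(X):=N\int_\Omega\tau:G+3\nu\int_\Omega\frac{\operatorname{tr}\tau}{\rho}. \tag{17}$$

It compares $G$ with the preferred contraction $-3\nu I/(N\rho)$. For a family $S_\bullet=(S_c)_{c\in\Gamma}$ in $\mathcal S^2$, let $\|S_\bullet\|_\rho^2:=h^2\sum_c\rho(c)^2|S_c|^2$. For a smooth compactly supported field this converges to $\int\rho^2|S|^2$, and we use the same notation for the limit.

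**Proposition 4.3** *Let $X$ be competitive. Let $S_c\in\mathcal S^2$ be bounded uniformly in $c$ and $n$; they may depend on the data. Define*

$$\sigma_{ij}:=N^{-1}(b_{ij}+w_{ij})^TS_c(b_{ij}+w_{ij}),\qquad ij\in\mathcal B_c .$$

*Then*

$$R^2\|\sigma\|^2\le C\|S_\bullet\|_\rho^2+o(1),\qquad\Big|R^2\langle q-\omega,\sigma\rangle-\frac\pi{48}J(X)\Big|\le C\|S_\bullet-S\|_\rho+o(1).$$

**Proof.** The first bound follows from $|b_{ij}+w_{ij}|^2\le2+|q_{ij}|$ and (9).

By (8), $|w_{ij}|^4\lesssim|w_{ij}|^2+q_{ij}^2$. Hence $\sum(|w_{ij}|^2+|w_{ij}|^4)\lesssim R^{-2}$. The vector with entries $N\sigma_{ij}-a_{ij}^TS_ca_{ij}$ thus has norm $o(N/R)$. In $R^2\langle q,\sigma\rangle$ we may therefore replace $b_{ij}+w_{ij}$ by $a_{ij}$, at a cost $o(1)$. Replacing $S_c$ by $S(c)$ then costs at most $C\|S_\bullet-S\|_\rho$, by the Cauchy–Schwarz inequality and (9). Lemma 4.2 evaluates the result.

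In $R^2\langle\omega,\sigma\rangle$, Lemma 2.2(ii) lets us drop $w_{ij}$ at a cost $o(R^2)\sum_cN_c(\theta_c+\theta_c^2)=o(1)$. Replacing $S_c$ by $S(c)$ costs at most $C\|S_\bullet-S\|_\rho$, by Lemma 2.2(iii). Lemma 2.2(iv) evaluates the result. Since $\operatorname{tr}\tau=4\rho^2\operatorname{tr}S$, the two contributions add up to $\frac\pi{48}J(X)$. $\square$

## 5 Folding of Global Minimizers

We first show that folds lower the objective when $J(X)$ is positive and $N^2R$ is small. We then apply this to general domains and to one particular domain.

### 5.1 A Descent Step by Folding

**(a) The folding maps.** Let $\Omega'\subseteq\overline\Omega$ be compact, and let $S'\in C_c^\infty(\Omega;\mathcal S^2)$ be supported in $\Omega'$. We work in a fixed large square around $\Omega$. In this part $x=(x_1,x_2)$ denotes a point of the plane.

Choose $t_1<\dots<t_K$ with spacing $\eta<1$ so that $S'$ is supported in $t_1<x_1<t_K$. The lines $x_1=t_k$ cut the plane into strips numbered $0,\dots,K$. Define

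$$U_2(x):=\frac12\int_0^{x_2}S'_{22}(x_1,s)\,ds,\qquad\alpha(x):=\int_0^{x_2}(S'_{12}-\partial_1U_2)(x_1,s)\,ds,$$

$$U_1^k(x):=\alpha(t_k,x_2)+\frac12\int_{t_k}^{x_1}S'_{11}(s,x_2)\,ds\quad(1\le k<K),\qquad U_1^0=U_1^K:=0 .$$

Put $U^k:=(U_1^k,U_2)$. On strip $k$, the matrix $\nabla U^k+(\nabla U^k)^T$ has the same diagonal as $S'$. Its off-diagonal entry differs from $S'_{12}$ by at most a constant times $\eta$, and the constant depends only on $S'$ and $\Omega$.

Let $\zeta$ be the continuous function that equals the identity to the left of $t_1$ and has slope $(-1)^k$ on the $k$th interval. Let $\zeta_k$ be its $k$th affine branch. For small $\delta>0$ consider the maps

$$x\mapsto\big(\zeta_k(x_1-\delta U_1^k(x)),\ x_2-\delta U_2(x)\big).$$

The maps numbered $k-1$ and $k$ agree on the curve $x_1-t_k=\frac\delta2(U_1^{k-1}+U_1^k)(x)$. This curve is a graph over $x_2$, of slope $O(\delta)$, within $O(\delta)$ of the line $x_1=t_k$. Joining the maps along these *fold curves* gives a $2$-Lipschitz map $\Phi$.

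Between the curves, $\Phi$ is the map $x-\delta U^k(x)$ followed by an isometry. Hence

$$\nabla\Phi^T\nabla\Phi=I-\delta S^\delta,\qquad|S^\delta-S'|\le C_1\eta+O(\delta), \tag{18}$$

where $C_1$ does not depend on $\eta$. If desired, we follow $\Phi$ by $(x_1,x_2)\mapsto(x_1,\zeta(x_2))$. This preserves (18) and adds $K$ almost horizontal fold curves. Finally, for $\lambda\in[0,\eta]$ put

$$\Phi_\lambda(x):=\Phi(x-(\lambda,\lambda))+(\lambda,\lambda).$$

**(b) The change in the objective.** Let $\Gamma'$ be the set of $c\in\Gamma$ within distance $R$ of $\Omega'$. Fix $t\in(0,1)$ and take $\delta:=t/N$.

**Lemma 5.1** *Let $X$ be an aligned sequence. Suppose that for each $\lambda$ there is a configuration $X'$ in which the edges of $\mathcal B_c$, $c\in\Gamma'$, have lengths $|\Phi_\lambda(x_i)-\Phi_\lambda(x_j)|$, while all other edges have the same lengths as in $X$. Then for some $\lambda$,*

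$$R^2\big(f(X')-f(X)\big)\le-\frac{\pi t}{24}J(X)+Ct\big(\|S-S'\|_\rho+C_1\eta\big)+Ct^2\big(\|S'\|_\rho+C_1\eta\big)^2+C_2N^2R+o(1). \tag{19}$$

*Here $C_1$ depends only on $\Omega$, $S'$ and $\max_{\Omega'}\rho$. The constant $C_2$ depends in addition on $\eta$ and the noise law.*

**Proof.** Put $S_c:=Q_c^TS^\delta(T_c(c)-(\lambda,\lambda))Q_c$ for $c\in\Gamma'$, and $S_c:=0$ otherwise. On a fold curve, use either adjacent value of $S^\delta$. Alignment and (18) give $\|S_\bullet-S'\|_\rho\le C_1\eta+o(1)$ uniformly in $\lambda$, after $C_1$ is enlarged.

In $X$, all endpoints of $\mathcal B_c$ lie in the disc with center $T_c(c)$ and radius

$$\Delta_c:=R(2+N_c^{1/2}\theta_c).$$

By (9), $\max_c\Delta_c\to0$. Let $\chi_c=1$ if this disc meets a fold curve of $\Phi_\lambda$, and $\chi_c=0$ otherwise. For $\lambda$ uniform on $[0,\eta]$, we have $\mathbb E_\lambda\chi_c\le C_2\Delta_c$. We allow $C_2$ to grow from line to line.

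With $\sigma$ as in Prop. 4.3, write $q(X')-q(X)=-t\sigma+e$. The remainder $e$ vanishes on $\mathcal B_c$ for $c\notin\Gamma'$. For $c\in\Gamma'$ use Taylor's formula if $\chi_c=0$, and the Lipschitz bound if $\chi_c=1$. This gives

$$|e_{ij}|\le C_2(\Delta_c+\chi_c)(2+|q_{ij}|),\qquad ij\in\mathcal B_c .$$

By (6),

$$f(X')-f(X)\le-2t\langle q-\omega,\sigma\rangle+2t^2\|\sigma\|^2+2\langle q-\omega,e\rangle+2\|e\|^2 .$$

Prop. 4.3 bounds the first two terms uniformly in $\lambda$. By Lemma 2.2(i), the average over $\lambda$ of the last two terms is at most

$$C_2\sum_{c\in\Gamma'}\Delta_c\Big(N_c^2+\sum_{\mathcal B_c}q_{ij}^2\Big)\le C_2N^2/R+o(R^{-2}).$$

The last step uses (9), (11) and $\max_c\Delta_c\to0$. Some $\lambda$ does at least as well as the average. $\square$

### 5.2 Creases below the Threshold

**Theorem 5.2** *Under the model of Sect. 1(a), assume that $n^2R^5\to0$ and that $1/\rho$ is not harmonic in $\Omega$. For every $d>0$ there is $\beta>0$ such that, w.h.p., some configuration of diameter at most $d$ has a smaller value of $f$ than every configuration with fewer than $\beta nR$ creased sensors. In particular, every global minimizer has at least $\beta nR$ creased sensors.*

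**Proof.** Choose $\varphi\in C_c^\infty(\Omega)$ with $\int\varphi\,\Delta(1/\rho)>0$. The Airy field

$$\tau:=(\Delta\varphi)I-\nabla^2\varphi \tag{20}$$

is divergence free, and $\int\operatorname{tr}\tau/\rho=\int\varphi\,\Delta(1/\rho)>0$. Define $S$ by (16), and use the corresponding good event.

Suppose that no $\beta$ works. Then there are $\beta_n\to0$ and, along a subsequence, outcomes in the good event for which the conclusion fails with $\beta_n$. Let $X$ minimize $f$ over the closed set of configurations with fewer than $\beta_nnR$ creased sensors. This set contains $Z$, so $X$ is competitive.

By (13), $s(\Omega)\to0$. By Prop. 3.3 and Lemma 3.5 we may assume that $X$ is aligned. Lemma 4.1, (15) and (11) give

$$N\int\tau:G=O\big(\sqrt{s(\Omega)}+N^{-1}\big)\to0 .$$

Thus $J(X)$ has a positive limit.

Apply Lemma 5.1 with $\Omega'=\overline\Omega$, $S'=S$ and $x_i':=\Phi_\lambda(x_i)$. We use both families of folds, and let the $t_k$ cover both coordinate ranges of a neighborhood of $\overline\Omega$. Then $X'$ has diameter at most $2\eta$.

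Take $\eta\le d/2$ small, and then $t$ small. Since $N^2R\to0$, the right-hand side of (19) is eventually negative. So $f(X')<f(X)$, and the conclusion holds for these outcomes after all. This is a contradiction. $\square$

### 5.3 Inconsistency at the Threshold

Thm. 5.2 does not by itself imply a large RMSD. The creases could come in close pairs and form narrow pleats. However, a pleat can only shorten a piece of the network. We now construct a network in which the residual stress is a tension wherever creases are affordable, so that pleats cannot relieve it.

**Theorem 5.3** *Fix a noise law as in (2) and numbers $0<\kappa_1\le\kappa_2<\infty$. There are a polygonal domain $\Omega$ with two holes, a smooth positive density on $\overline\Omega$, and $\beta>0$ with the following property. If $\kappa_1\le n^2R^5\le\kappa_2$, then w.h.p. every global minimizer of $f$ has $\operatorname{RMSD}(X)\ge\beta$.*

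**Proof.** *Step 1: the network.* Let $\mathcal P$ be the polygonal path through

$$(4,0),\ (4,2),\ (-4,2),\ (-4,4),\ (-6,4),\ (-6,-4),\ (-4,-4).$$

Consider the union of $\mathcal P$, $-\mathcal P$, and the three segments $[-4,4]\times\{k\}$ with $k\in\{-4,0,4\}$. Let $\Omega$ be its open $\frac12$-neighborhood in the maximum norm. We call

$$L_k:=\{|x_1|<3,\ |x_2-k|<\tfrac12\}$$

the *necks*. Removing the parts $|x_1|\le2$ of the necks leaves two components, $A\supset\mathcal P$ and $-A$. The component $A$ contains the left ends of $L_{\pm4}$ and the right end of $L_0$. The component $-A$ contains the opposite ends.

Let $\Omega'$ be the closure of the parts $|x_1|\le1$ of the necks. For $M\ge2$ choose a smooth $\rho$ with $1\le\rho\le M$. We require $\rho=1$ on $\Omega'$, and $\rho=M$ outside the parts $|x_1|<1+1/M$ of the necks.

*Step 2: the test field.* One hole of $\Omega$ borders $L_4$ and $L_0$ from below. The other borders $L_{-4}$ and $L_0$ from above. Choose $\varphi\in C^\infty(\mathbb R^2)$ as follows.

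* Near the closure of the exterior, $\varphi=0$.
* Near the closures of the first and second holes, $\varphi$ equals $4-x_2$ and $4+x_2$, respectively.
* On $L_4$, $L_0$ and $L_{-4}$, it equals the convolution of $(4-x_2)_+$, $4+|x_2|$ and $(4+x_2)_+$, respectively, with an even mollifier supported in $(-\frac14,\frac14)$.

These prescriptions agree where they overlap, so a partition of unity provides $\varphi$.

The field $\tau$ in (20) is divergence free, has compact support in $\Omega$, and does not depend on $M$. On the necks $\tau=\operatorname{Diag}(\partial_2^2\varphi,0)\succeq0$. The slopes of the three profiles increase by $1$, $2$ and $1$, so $\int_{\Omega'}\operatorname{tr}\tau=8$. Hence

$$\int_\Omega\frac{\operatorname{tr}\tau}\rho\ge8-\frac CM. \tag{21}$$

Define $S$ by (16), and use the corresponding good event.

*Step 3: an aligned configuration is under tension.* Let $X$ be an aligned sequence, and suppose that $M^2N^2R\ge K_0$. If $K_0$ is a large constant, independent of $M$, then (12) lets us apply Lemma 4.1 on $A$ and on $-A$. We choose the compact subsets so that together they contain the support of $\tau$ outside the necks, as well as the six *windows*

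$$\{\tfrac52\le\pm x_1\le3,\ |x_2-k|\le\tfrac14\}.$$

By (11), $\|G\|_{L^2(\pm A)}\lesssim1/(MN)$. On the two compact sets, $y$ is therefore within $C\mu$ in $H^1$ of rigid motions $T_+$ and $T_-$, where

$$\mu:=(MN)^{-1/2}.$$

By alignment, their linear parts tend to $I$. So $T_+^{-1}T_-$ is a rotation through an angle $\vartheta\to0$, followed by a translation $(d_1,d_2)$.

Put $v(x):=T_+^{-1}y(x)-x$. Then $2\partial_1v_1=G_{11}-|\partial_1v|^2\le G_{11}$. In each neck, the mean of $v_1$ over the right window thus exceeds its mean over the left window by at most $C/N\le C\mu$.

On the windows in $A$, the mean of $v_1$ is within $C\mu$ of zero. On the window in $-A$ at height $k$, it is within $C(\mu+\vartheta^2)$ of $d_1-k\sin\vartheta$. The outer necks and the middle neck therefore give, respectively,

$$d_1\pm4\sin\vartheta\le C(\mu+\vartheta^2),\qquad-d_1\le C(\mu+\vartheta^2).$$

Adding these inequalities and using $\vartheta\to0$, we get $|\vartheta|\lesssim\mu$.

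It follows that $\int|\nabla v|^2\lesssim\mu^2$ over the support of $\tau$ outside the necks. On the necks, $\tau:\nabla v^T\nabla v\ge0$. By (15), $N\int\tau:G\ge-C/M$. Together with (21), this gives

$$J(X)\ge12\nu\qquad\text{for all sufficiently large }M. \tag{22}$$

*Step 4: folding the network over.* Take a cutoff $\chi\in C_c^\infty((-1,1))$. Put $S':=\chi(x_1)S$ on $\Omega'$ and $S':=0$ elsewhere. This field does not depend on $M$, and

$$\|S-S'\|_\rho\lesssim\|(1-\chi)\tau\|_{L^2(\Omega')}+M^{-1/2}.$$

For small $\eta$, construct $\Phi$ with vertical folds only, with $K$ odd and $[t_1,t_K]\subset(-1+3\eta,1-3\eta)$. Then $\Phi_\lambda$ is the identity for $x_1\le-1+\eta$. For $x_1\ge1-\eta$ it is a reflection $\Pi$ in a vertical line. Define

$$x_i':=\begin{cases}\Phi_\lambda(x_i),&p_i\in L_{4}\cup L_{-4},\\ \Pi\,\Phi_\lambda(x_i),&p_i\in L_0,\\ x_i,&p_i\in A\text{ outside the necks},\\ \Pi x_i,&p_i\in-A\text{ outside the necks}.\end{cases}$$

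The rules agree at all six ends of the necks, because $\Pi^2$ is the identity and $\max_i|x_i-p_i|\to0$. Thus $X'$ satisfies the hypothesis of Lemma 5.1.

Since $\rho=1$ on $\Omega'$, the constants $C$, $C_1$ and $C_2$ in (19) do not depend on $M$. By (22), the first term in (19) is at most $-\pi\nu t/2$. We make three choices in order.

* Choose $\chi$, then $\eta$, then $M_0$, so that (22) holds and the second term is at most $\nu t/4$ for all $M\ge M_0$.
* Choose $t$ so that the third term is at most $\nu t/4$.
* Choose $\kappa_0>0$ with $C_2\kappa_0\le\nu t/4$.

Now let $M\ge M_0$ and suppose that

$$K_0/M^2\le N^2R\le\kappa_0. \tag{23}$$

Then $f(X')<f(X)$ for large $n$. So no aligned sequence consists of global minimizers. By Lemma 3.5, the RMSD of global minimizers on the good event is bounded away from zero for large $n$.

*Step 5: scaling.* Since $N^2R=n^2R^5/(\int\rho)^2$, condition (23) places $n^2R^5$ in an interval whose endpoints have ratio $\kappa_0M^2/K_0$. Choose $M$ so that this ratio exceeds $\kappa_2/\kappa_1$. Dilating the network and $R$ by a factor $\ell$ dilates all minimizers and multiplies $n^2R^5$ by $\ell^5$. A suitable $\ell$ makes the interval contain $[\kappa_1,\kappa_2]$. $\square$

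## 6 Conclusion

For planar anchor-free networks in the model (2)–(3), the nearest EDM of embedding dimension two recovers the sensors when $R\gg n^{-2/5}$. No fixed multiple of $n^{-2/5}$ suffices for all networks. Whenever $1/\rho$ is not harmonic, the same scale separates global solutions with $o(nR)$ creased sensors from those with at least a constant times $nR$. A certificate of global optimality for (1) is therefore not a certificate of correct localization, even when the noise is independent and unbiased and the degrees grow polynomially.

The results have limits. They are asymptotic, and we do not claim that this mechanism accounts for the crowding at the problem sizes tested in [14]. Inconsistency in RMSD is proved only for the networks of Thm. 5.3. On a general domain we prove creases, but we do not exclude that they form narrow pleats. Neither negative result covers the uniform density, or formulations that use anchors or lower bounds on unobserved distances.

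Formula (17) suggests a remedy. The bias comes from the variances $R^2\,\mathbb E|u_i-u_j|^2$, and adding estimates of them to $D_{ij}$ amounts to a linear regularization term in (1). Whether this lowers the threshold remains open.
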